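\documentclass[10pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\inner}[2]{\left\langle #1,\, #2 \right\rangle}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Chk}{\mathsf{Check}}
\newcommand{\Locate}{\mathsf{Locate}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Com}{\mathsf{Com}}
\newcommand{\pk}{\mathsf{pk}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\rule{6.5in}{2pt}\\Convex Optimization with Source Code\\
Is as Hard as Iterating an Arbitrary Program\\\rule[2mm]{6.5in}{0.5pt}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-15mm}

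\begin{abstract}
We ask whether an algorithm that reads the code of a convex objective can beat
the first order oracle bounds. Under a lattice assumption, we show that this is
possible if and only if every loop can be shortened, and by the same exponent.
Lipschitz convex functions can be minimized at the cost of $\epsilon^{-2\theta}$
evaluations exactly when $T$ iterations of an arbitrary circuit can be computed
at the cost of $T^\theta$. Corresponding statements hold for smooth convex and
smooth nonconvex objectives. For parallel time, we prove that the oracle
exponents are optimal, assuming only that injective one-way functions exist and
that some problem in $\mathsf{P}$ requires polynomial depth.
\end{abstract}

\section{Introduction}
This paper concerns the running time needed to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d:\ \norm{x}\le R} f(x)
\end{equation}
when the algorithm is given a program for $f:\R^d\to\R$ and its gradient. We
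treat three versions of the problem. For each, $k$ denotes the order of its
dimension-free oracle complexity.
\begin{itemize}
\item[(L)] $f$ is convex and $1$-Lipschitz, $R=1$, and we seek an
$\epsilon$-suboptimal point. Here $k=\epsilon^{-2}$.
\item[(S)] $f$ is convex, has a $1$-Lipschitz gradient and a global minimizer of
norm at most $R=1$, and we seek an $\epsilon$-suboptimal point. Here
$k=\epsilon^{-1/2}$.
\item[(N)] $f$ has a $1$-Lipschitz gradient, $f(0)-\inf f\le1$, $R=4/\epsilon$,
and we seek a point with $\norm{\nabla f(x)}\le\epsilon$. Here
$k=\epsilon^{-2}$.
\end{itemize}

The oracle lower bounds for the convex problems go back to Nemirovski and Yudin
\cite{NY}. Woodworth and Srebro \cite{WS17} gave a direct proof for randomized
algorithms. They offset the pieces of a maximum of linear functions so that a
piece has no effect on the oracle's answer until the algorithm reaches it or
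guesses a hidden direction. The same idea gives the lower bound for (N)
\cite{CDHS}, and it underlies lower bounds for parallel queries
\cite{Nem94,Graph,DG}.

None of these bounds applies to an algorithm that reads the program. Such access
can help: for functions with an explicit max-structure, Nesterov's smoothing
\cite{Nes05} improves $\epsilon^{-2}$ to $\epsilon^{-1}$. The question is whether
some method, in the manner of automatic differentiation, could extract an
improvement from \emph{every} program. The known hardness results for explicitly
given nonconvex objectives \cite{HY,FGHS,HZ} concern very small $\epsilon$, and
do not distinguish one polynomial rate from another.

An answer must rest on some assumption. If satisfying assignments of circuits
could be found in quasi-linear time, which has not been ruled out, then binary
search on the value would solve \eqref{eq:problem} at the cost of
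polylogarithmically many evaluations. The customary approach is to reduce from a
conjecture of fine-grained complexity. However, the 3SUM and APSP conjectures
have been refuted \cite{AVW}, and refutations of the Exponential Time Hypothesis
have been announced (see \cite{ETH}). We instead identify exactly which statement
about general computation is equivalent to an improvement in optimization.

Our model is as follows. An \emph{instance} consists of a dimension $d$, an
accuracy $\epsilon\in\{1,\frac12,\frac14,\dots\}$, a precision
$b\ge100d/\epsilon$, and a deterministic Boolean circuit $\Pi$ with $S$ gates,
inputs included. It is promised that, for some $f$ in the class, $\Pi$ maps every
$x\in2^{-b}\mathbb{Z}^d$ with $\norm{x}\le R$ to $f(x)$ and a (sub)gradient at
$x$. These outputs are exact dyadic numbers of at most $b^2$ bits each. With
probability at least $2/3$, the algorithm must return a grid point in the ball
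that is a solution for every such $f$. We call $\theta\in[0,1]$
\emph{attainable} if there is a constant $a$ such that, for every $\eta>0$, some
randomized algorithm does this in time
\begin{equation}\label{eq:time}
O\big((k^\theta S+b^a)^{1+\eta}\big).
\end{equation}
Thus the algorithm pays for $k^\theta$ evaluations, and may do additional work
polynomial in $d$, $1/\epsilon$ and $b$. The textbook methods attain $\theta=1$.

In the \emph{iteration problem} we are given a circuit
$C:\{0,1\}^m\to\{0,1\}^m$ with $S$ gates, a state $s_0$ and an integer $T$. We
must compute $s_T$, where $s_j=C(s_{j-1})$. We call $\theta$ attainable for
iteration if the same condition holds with $T^\theta S+(Tm)^a$ in place of
$k^\theta S+b^a$.

We use two cryptographic assumptions, stated in full in
Section~\ref{sec:main}. Assumption (A) is that injective one-way functions exist.
Assumption (B) is that attribute-based laconic function evaluation \cite{QWW}
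exists, with decryption linear in the circuit size. Both follow from learning
with errors (LWE) with circular security \cite{PW,HLL}, the kind of assumption on
which fully homomorphic encryption rests. Both ask only for security against
polynomial-size attacks, and neither posits an exact exponent of hardness.

\begin{theorem}\label{thm:main}
Assume (A) and (B). Then the same exponents $\theta$ are attainable for (L), for
(S), for (N), and for the iteration problem.
\end{theorem}

For example, the rate $1/\epsilon$ of smoothing extends to all programs if and
only if every loop of $T$ steps can be run at the cost of $\sqrt T$ steps. A
polynomial improvement over Nesterov's accelerated method is equivalent to one
over the subgradient method, and to one over gradient descent for nonconvex
functions.

Any attainable $\theta<1$ would give a $\delta>0$ such that $2^n$ iterations of
any circuit of size $\poly(n)$ can be computed in time $O(2^{(1-\delta)n})$. To
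see this, assume $a\ge1$, take $T=2^{\lfloor n/(2a)\rfloor}$, and let $C$ be the
$(2^n/T)$-fold composition of the circuit. This would speed up exhaustive search
over arbitrary circuits, every hash chain, and repeated squaring modulo a
composite. We know of no such algorithm. If there is none, the three textbook
methods have optimal exponents even for algorithms that read the code. This
hypothesis cannot be weakened, because the methods are themselves loops.

For parallel time, no hypothesis about an exact exponent is needed. A parallel
algorithm is a family of randomized circuits of size $\poly(S)$ and bounded
fan-in that take the description of $\Pi$ as input. If $\Pi$ has depth $\Delta$,
the textbook methods have depth $k\Delta\polylog S$.

\begin{theorem}\label{thm:parallel}
Assume (A), and assume that for some $\sigma>0$ some language in $\mathsf{P}$ has
no polynomial-size circuits of depth $O(n^\sigma)$. Then for every $\theta<1$ and
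every $a$, none of (L), (S) and (N) has a parallel algorithm of depth
$O\big(k^\theta(\Delta\log S)^a\big)$.
\end{theorem}

The second assumption is of the kind used to construct time-lock puzzles
\cite{TLP}. Something like it is necessary, since all three problems have
polylogarithmic depth if $\mathsf{P}=\mathsf{NC}$.

Finally, the hardness does not depend on the program having access to the bits of
$x$. By a \emph{ReLU network} we mean a real circuit in which each unit is the
maximum, or an affine combination, of two earlier values.

\begin{theorem}\label{thm:relu}
Theorems~\ref{thm:main} and~\ref{thm:parallel} remain true if each instance of
(L) comes with a ReLU network that computes $f$ exactly at every real point of
the unit ball, and has at most $S$ units, depth at most $\Delta$, and rational
coefficients of $O(\log S)$ bits.
\end{theorem}

The proofs put the offsets of \cite{WS17} to a different use. We let the $j$th
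hidden direction encode the first $j$ states of the loop, so that a minimizer
reveals $s_T$. The program for $f$ does not know these directions and cannot
afford to run the loop. But if its input is correlated with a direction, it can
read the states off the input by list decoding. It then computes one more state,
and the offsets guarantee that no later direction affects the answer.

The difficulty is that the program must reject inputs that encode false states,
and must do so at \emph{every} point, since otherwise the promise fails. We do
not know how to build such a program without running the loop. Instead, we
quickly build one that is computationally indistinguishable from a valid
instance. An efficient optimizer must then succeed on it as well.

Several ingredients are borrowed. Sequences with recognizable elements are the
verifiable lines of \cite{AKV,BPR}, which Hub\'a\v{c}ek and Yogev \cite{HY}
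embedded in nonconvex local search. Our code uses the vectors of DeVore
\cite{DeVore} and the decoder of Sudan \cite{Sudan}. Certifying the output of a
circuit by attribute-based encryption is due to \cite{PRV}, and releasing
garbling labels in this way is due to \cite{GKPVZ}. Garbling has been combined
with laconic function evaluation to encode long computations \cite{BG}. Switching
between two indistinguishable kinds of key is in the spirit of lossy functions
\cite{PW}.

Our instances have dimension polynomially larger than $k$, and their convexity is
promised rather than visible in their syntax. The theorems therefore say nothing
against methods for special representations, such as explicit linear programs.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
One direction needs no assumption. Use the projected subgradient method with
averaging for (L), and an accelerated method whose queries stay in the ball for
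(S). For (N), use gradient descent with unit steps, frozen at the first point
whose gradient has norm at most $\epsilon$. Its squared step lengths sum to at
most $2$, so it travels at most $2/\epsilon$. Round each query and the final
answer to the grid, toward the origin. This moves them by at most
$\sqrt d\,2^{-b}\le2^{-99/\epsilon}$, and the methods tolerate errors of this
size (see \cite{DGN} for the accelerated method). Each method is then $O(k)$
iterations of a circuit with $S+\poly(b)$ gates on a state of $\poly(b)$ bits.
Since $k\le b^2$, an exponent attainable for iteration is attainable for all
three problems.

For the converse, fix one of (L), (S) and (N). Our reduction will recover all of
$s_1,\dots,s_T$, so we may round $T$ up to a power of four. Set
\[
c=\frac{1}{8T^{3/2}}.
\]
For $1\le t\le T$ we define a function $F_t:\R^T\to\R$ that depends only on
$y_1,\dots,y_t$, together with an accuracy $\epsilon$:
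\begin{align*}
\text{(L)}\quad F_t(y)&=\max_{1\le j\le t}\,(y_j-2cj),
&\epsilon&=\frac1{2\sqrt T},\\
\text{(S)}\quad F_t(y)&=\frac18\sum_{j=1}^t\big(\abs{y_j-y_{j-1}}-2c\big)_+^2,
&\epsilon&=\frac1{32T^2},\\
\text{(N)}\quad F_t(y)&=\frac1T\sum_{j=1}^t
\left[\frac12\Big(-z_j-\frac14\Big)_+^2
-\chi(4z_{j-1}-1)\,\chi\Big(\frac{z_j+1}2\Big)\right],
&\epsilon&=\frac1{128\sqrt T}.
\end{align*}
In (S), $y_0=1/\sqrt T$. In (N), $z_0=1$ and $z_j=\sqrt T\,y_j/16$ for $j\ge1$,
and $\chi(u)$ equals $0$ for $u\le0$, $3u^2-2u^3$ on $[0,1]$, and $1$ for
$u\ge1$. In each case $k=O(T)$. These functions are variants of those in
\cite{WS17}, \cite{WS16} and \cite{CDHS}, chosen to be piecewise polynomial with
dyadic coefficients. Write $F=F_T$.

\begin{lemma}\label{lem:chain}
If $\abs{y_j}<c$ for all $j\ge t$, then $F=F_t$ in a neighborhood of $y$.
Moreover, for any orthonormal $v_1,\dots,v_T\in\R^d$, the function
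\begin{equation}\label{eq:f}
f(x)=F\big(\inner{x}{v_1},\dots,\inner{x}{v_T}\big)
\end{equation}
belongs to the class, and every solution $x$ satisfies
$\abs{\inner{x}{v_T}}\ge c$.
\end{lemma}
\begin{proof}
The condition on $y$ is open. Under it, in (L), every $j>t$ satisfies
$y_j-2cj<-c-2ct<y_t-2ct$. In (S) and (N), the terms with $j>t$ vanish. This
proves the first claim. For the second, we check membership in the class, and
show that $\abs{y_T}<c$ is impossible at a solution.

In (L), $F$ is convex and $1$-Lipschitz. Its value at the unit vector
$-(1,\dots,1)/\sqrt T$ is below $-1/\sqrt T$. If $\abs{y_T}<c$, then
$F(y)>-3cT=-3/(8\sqrt T)$, so the suboptimality exceeds $\epsilon$.

In (S), the function $\frac18(\abs u-2c)_+^2$ is convex with a
$\frac14$-Lipschitz derivative, and the difference operator has norm at most $2$.
So $F$ is convex with a $1$-Lipschitz gradient. It vanishes at the unit vector
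$(1,\dots,1)/\sqrt T$. If $\abs{y_T}<c$, then
\[
\sum_{j=1}^T\big(\abs{y_j-y_{j-1}}-2c\big)_+\ \ge\ y_0-c-2cT\ \ge\ \frac5{8\sqrt T},
\]
and the Cauchy--Schwarz inequality gives $F(y)\ge25/(512T^2)>\epsilon$.

In (N), $F(0)\le0$ and $F\ge-1$. We have $\abs{\chi'}\le\frac32$ and
$\abs{\chi''}\le6$. Hence the Hessian of $TF$ with respect to $z$ is, almost
everywhere, tridiagonal with absolute row sums at most $1+96+\frac32+9<256$. So
$\nabla F$ is $1$-Lipschitz in $y$. If $\abs{y_T}<c$, there is a first index $j$
with $z_j<\frac12$, and then $\chi(4z_{j-1}-1)=1$. Every term of $TF$ is
nonincreasing in $z_j$, so
\[
\frac{\partial(TF)}{\partial z_j}\ \le\
-\Big(-z_j-\frac14\Big)_+-\frac34\big(1-z_j^2\big)_+\ \le\ -\frac14.
\]
The last inequality uses the first term if $z_j\le-\frac12$, and the second
otherwise. Thus $\norm{\nabla F(y)}\ge1/(64\sqrt T)>\epsilon$.
\end{proof}

Next we need directions that can be recovered from any point correlated with
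them.

\begin{lemma}\label{lem:code}
Let $W\ge1$ and $\gamma\in\{1,\frac12,\frac14,\dots\}$. There are unit vectors
$u(w)$, $w\in\{0,1\}^W$, in dimension $\poly(W/\gamma)$, and a circuit that maps
any $x$ with $\norm{x}\le1$ and $O(b)$-bit dyadic coordinates to a list
containing every $w$ with $\abs{\inner{x}{u(w)}}\ge\gamma$. The entries of $u(w)$
lie in $\{0,1/h\}$, where $h$ is a power of two. This circuit and a circuit for
$u$ can be constructed in time $\poly(Wb/\gamma)$, and have depth
$\polylog(Wb/\gamma)$.
\end{lemma}
\begin{proof}
Let $h$ be the least power of two with $h^2\ge256W/\gamma^6$, and let
$q\in[h^2,2h^2]$ be prime. Let $P_w\in\mathbb{F}_q[X]$ be the polynomial of
degree less than $W$ whose coefficients are the bits of $w$. Index the
coordinates by $\mathbb{F}_q^2$. Let $u(w)$ equal $1/h$ at the $h^2$ points
$(\xi,P_w(\xi))$ with $0\le\xi<h^2$, and $0$ elsewhere.

Given $x$, let $H$ be the set of coordinates of absolute value at least
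$\gamma/(2h)$, so that $\abs H\le4h^2/\gamma^2$. Put $D_X=\gamma^2h^2/8$ and
$D_Y=32/\gamma^4$. Since $(D_X+1)(D_Y+1)>\abs H$, some nonzero polynomial
$Q(X,Y)$, of degree at most $D_X$ in $X$ and $D_Y$ in $Y$, vanishes on $H$.
Finding $Q$ means solving a homogeneous linear system, which takes polynomial
size and polylogarithmic depth \cite{BGH,Mul}.

Suppose $\abs{\inner{x}{u(w)}}\ge\gamma$. The coordinates outside $H$ contribute
at most $\gamma/2$ to this inner product. By Cauchy--Schwarz, the support of
$u(w)$ therefore meets $H$ in at least $\gamma^2h^2/4=2D_X$ points. The
polynomial $Q(X,P_w(X))$ has degree less than $D_X+D_YW\le2D_X$, so it is zero.

Because $q>D_Y$ and $Q\ne0$, there is an $i<D_Y$ such that $Q_i=\partial_Y^iQ$
satisfies $Q_i(X,P_w(X))=0$ and $\partial_YQ_i(X,P_w(X))\ne0$. The latter
polynomial has degree less than $q$, so it is nonzero at some
$\xi\in\mathbb{F}_q$. Start Newton's iteration
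\[
Y\leftarrow Y-Q_i(X,Y)/\partial_YQ_i(X,Y)\pmod{(X-\xi)^W}
\]
at the constant $P_w(\xi)$. Each step doubles the number of correct terms in the
expansion around $\xi$, so $\lceil\log_2W\rceil$ steps produce $P_w$. Each step
is arithmetic on truncated power series, and has polylogarithmic depth. The
circuit runs this iteration in parallel for all $i$, all $\xi$ and all starting
constants, and lists the results.
\end{proof}

Consider a string $w_0\in\{0,1\}^\ell$ and two circuits $\Next$ and $\Chk$, and
define $\ell$-bit strings $w_j=\Next(j,w_{j-1})$ for $1\le j\le T$. Call this
triple a \emph{line} if, for each such $j$, $\Chk(j,\cdot)$ accepts $w_j$ and no
other string. The next lemma turns a line into an objective whose program uses
$\Next$ only once.

\begin{lemma}\label{lem:program}
From any such triple one can assemble a circuit $\Pi$, with $k=O(T)$ and
$b=\poly(T\ell)$, out of one copy of $\Next$, $\poly(T\ell)$ parallel copies of
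$\Chk$, and $\poly(T\ell)$ further gates that add $\polylog(T\ell)$ to the depth.
The pattern of assembly is computable from $T$ and $\ell$ in time
$\poly(T\ell)$. If the triple is a line, then $\Pi$ satisfies the promise, and a
subcircuit $\Locate$ of $\Pi$, which does not contain $\Next$, maps every
solution to $(w_1,\dots,w_T)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:code} with $W=T\ell$ and $\gamma=c/(4R)$. Let $\R^d$ consist
of $T$ blocks of the resulting dimension, and let $b=100d/\epsilon$. Let $v_j$
equal $u(w_1,\dots,w_j,0,\dots,0)$ on block $j$ and zero elsewhere. These vectors
are orthonormal. Define $f$ by \eqref{eq:f}.

The circuit $\Locate$ takes a grid point $x$ with $\norm{x}\le2R$. For each $j$
it decodes block $j$ of $x/(2R)$. It splits each listed string into $T$ parts,
and tests whether the first $j$ parts pass $\Chk(1,\cdot),\dots,\Chk(j,\cdot)$
respectively. It returns the largest index $J$ for which some string passes,
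together with the $J$ accepted parts. If none passes, it returns $J=0$.

Suppose the triple is a line. Then the returned parts can only be
$w_1,\dots,w_J$. Also, if $\abs{\inner{x}{v_j}}\ge c/2$, the true string is on
the $j$th list and passes. Hence
\begin{equation}\label{eq:locate}
\abs{\inner{x}{v_j}}<c/2\qquad\text{for all }j>J.
\end{equation}
By Lemma~\ref{lem:chain}, $J=T$ at every solution.

The circuit $\Pi$ runs $\Locate$ and sets $t=\min(J+1,T)$. It computes
$w_t=\Next(t,w_{t-1})$, and then $v_j$ and $y_j=\inner{x}{v_j}$ for $j\le t$. It
outputs $F_t(y)$ and $\sum_{j\le t}g_jv_j$, where $g$ is a (sub)gradient of $F_t$
at $y$. In (L) we take the first maximizing piece. If $t=T$ then $F=F_t$.
Otherwise $F=F_t$ near $y$, by \eqref{eq:locate} and Lemma~\ref{lem:chain}. So
the outputs are exactly $f(x)$ and a (sub)gradient of $f$ at $x$. They are dyadic
numbers of $O(b)$ bits, and the selections and arithmetic that produce them have
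polylogarithmic depth.
\end{proof}

It remains to turn the iteration of $C$ into a line. Let $\lambda$ be a security
parameter. Below, all objects have size polynomial in $\lambda$, and
``indistinguishable'' means that every polynomial-size family of circuits has
advantage $\lambda^{-\omega(1)}$. We call such a quantity negligible. For an
array $p=(p_{i,\beta})_{i\le m,\,\beta\in\{0,1\}}$ and a state $s\in\{0,1\}^m$,
write $p[s]=(p_{i,s_i})_{i\le m}$. Our assumptions are the following.

\begin{itemize}
\item[(A)] There is an efficiently samplable family of one-way functions whose
members are injective, except with negligible probability.
\item[(B)] For any circuit $C:\{0,1\}^m\to\{0,1\}^m$ with $S$ gates, one can
sample a public key $\pk$ of length $\poly(\lambda m)$, and build from $C$ and
$\pk$ a decryption circuit, in total time $S\poly(\lambda)+\poly(\lambda m)$.
Given a state $s$ and an array $p$ of $\poly(\lambda)$-bit strings, a randomized
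algorithm computes a ciphertext $\Enc(\pk,s,p)$ in time $\poly(\lambda m)$. For
any $C,s,p$ chosen before $\pk$, decryption returns $(C(s),p[C(s)])$ except with
negligible probability. Moreover, replacing the other $m$ entries of $p$ by zeros
changes $(\pk,\Enc(\pk,s,p))$ indistinguishably.
\end{itemize}

Assumption (A) follows from LWE \cite{PW}. Assumption (B) is selectively secure,
two-outcome, attribute-based laconic function evaluation \cite{QWW}, with $\pk$
standing for the reference string and the digest of $C$. Hsieh, Lin and Luo
\cite{HLL} construct it for circuits of unrestricted depth from the circular
small-secret LWE assumption. Their digest and decryption algorithms process $C$
gate by gate, at a cost of $\poly(\lambda)$ per gate.

We use two standard consequences of (A). The first is a commitment $\Com(\mu;r)$
that is injective as a function of the \emph{pair} $(\mu,r)$, and for which
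commitments to any two messages of equal length are indistinguishable when $r$ is
uniform. If $G$ is the sampled one-way function, commit to each bit $\beta$ of
$\mu$ by $(G(r_1),r_2,\inner{r_1}{r_2}+\beta \bmod 2)$ \cite{GL}.

The second is Yao's garbling (see \cite{BHR}). Given a circuit $E$ on $m$ bits
and an array $\alpha$ of uniformly random $\lambda$-bit labels, it produces a
string $\Gamma$ such that $E(s)$ can be computed from $\Gamma$ and $\alpha[s]$.
For any fixed $s$, the pair $(\Gamma,\alpha[s])$ is indistinguishable from the
output of an efficient simulator that is given only $E(s)$ and the wiring of $E$.
In particular, the simulator is not given the constants built into $E$. Garbling
and evaluation cost $\poly(\lambda)$ per gate, and all gates can be garbled in
parallel.

Given $C$, $s_0$ and $T$, we sample a \emph{key} as follows. First sample $\pk$
and $G$. For all $0\le j\le T$, $i\le m$ and $\beta\in\{0,1\}$, draw a label
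$\alpha_{j,i,\beta}$ and commitment randomness $r_{j,i,\beta}$, and set
\[
p_{j,i,\beta}=(\alpha_{j,i,\beta},\,r_{j,i,\beta}),\qquad
K_{j,i,\beta}=\Com\big((1,\alpha_{j,i,\beta});\,r_{j,i,\beta}\big).
\]
For $0\le j<T$, let $\Gamma_j$ be a garbling, with labels $\alpha_j$, of the
circuit
\[
s\longmapsto\Enc(\pk,s,p_{j+1}),
\]
in which $\pk$, $p_{j+1}$ and fresh encryption coins are constants. The key
consists of $\pk$, $G$, all the commitments $K_{j,i,\beta}$, all the $\Gamma_j$,
and $w_0=(s_0,p_0[s_0])$. Sampling it does not require $s_1,\dots,s_T$.

A key defines a triple. A string $w$ is read as a state $s$ followed by $m$ pairs
$(\alpha'_i,r'_i)$. The circuit $\Chk(j,w)$ accepts if
$\Com((1,\alpha'_i);r'_i)=K_{j,i,s_i}$ for every $i$, where $s_i$ here denotes
the $i$th bit of $s$. The circuit $\Next(j,w)$ evaluates $\Gamma_{j-1}$ on the
labels $\alpha'$ and decrypts the result. The length $\ell$ and the size of
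$\Chk$ are $\poly(Tm\lambda)$. The size of $\Next$, and the time to sample the
key and build the triple, are at most
\begin{equation}\label{eq:size}
S\poly(\lambda)+\poly(Tm\lambda).
\end{equation}
This triple is not a line, since every state has an accepted string. However, no
efficient algorithm can notice this.

\begin{lemma}\label{lem:ideal}
For any $C$, $s_0$ and $T$ with $S,T\le\poly(\lambda)$, there is a distribution
of \emph{ideal} keys that is indistinguishable from the distribution above.
Except with negligible probability, an ideal key defines a line in which each
$w_j$ begins with $s_j$.
\end{lemma}
\begin{proof}
Call an index $(j,i,\beta)$ \emph{active} if $\beta$ is the $i$th bit of the true
state $s_j$, and \emph{inactive} otherwise. We modify the stages $j=0,\dots,T$ in
order. When we reach stage $j$, the following invariant will hold: the inactive
$r_{j,i,\beta}$ are used only in their own commitments, and the inactive
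$\alpha_{j,i,\beta}$ are used only in their own commitments and in $\Gamma_j$.
This holds for $j=0$, since $w_0$ contains only active entries. At stage $j$ we
make three changes, or only the first if $j=T$.

First, replace each inactive $K_{j,i,\beta}$ by a commitment to the all-zero
message. Its randomness is used nowhere else, so the change is
indistinguishable.

Second, replace $\Gamma_j$ and the active labels $\alpha_j[s_j]$ by the output of
the simulator on
\[
e_j=\Enc(\pk,s_j,p_{j+1}).
\]
After the first change, the inactive labels are used only to produce $\Gamma_j$.
The later stages can be sampled beforehand. The commitments of stage $j$ and all
earlier stages can be sampled afterwards, from the active labels. So a
distinguisher for this change would break the garbling.

Third, in computing $e_j$, replace the inactive entries of $p_{j+1}$ by zeros.
These are exactly the entries outside $p_{j+1}[C(s_j)]$. Stage $j+1$ has not yet
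been modified, so $p_{j+1}$ is uniform and can be drawn before $\pk$. The rest of
the key can be sampled from $\pk$, $e_j$ and $p_{j+1}$, without the coins of
$e_j$. So the change is indistinguishable by (B). It also establishes the
invariant for stage $j+1$.

There are polynomially many changes, so the final distribution, which we call
ideal, is indistinguishable from the original one.

Consider the event that each string $w_j$ generated from $w_0$ by $\Next$ is
accepted by $\Chk(j,\cdot)$ and begins with $s_j$. For the original key,
$w_j=(s_j,p_j[s_j])$ for all $j$ except with negligible probability, and then the
event holds. The event can be tested in polynomial time, so it also holds for an
ideal key, except with negligible probability.

Finally, take an ideal key for which $\Com$ is injective. If a string does not
begin with $s_j$, then $\Chk(j,\cdot)$ compares one of its pairs with an inactive
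commitment. That commitment has no opening to a message starting with $1$, so the
string is rejected. Among strings that begin with $s_j$, at most one is accepted,
because each commitment has only one opening. So the triple is a line.
\end{proof}

We can now finish the proof. Suppose $\theta$ is attainable for the optimization
problem, with constant $a$, and fix $\eta\in(0,1)$. Given $C$, $s_0$ and $T$, set
$\lambda=\lceil(STm)^\eta\rceil$. Sample a key and assemble $\Pi$ by
Lemma~\ref{lem:program}. Run the optimizer on $\Pi$, stopping it if it exceeds
its time bound \eqref{eq:time}. Apply $\Locate$ to its answer and output the
states.

With an ideal key, this procedure would output $s_1,\dots,s_T$ with probability
at least $2/3-o(1)$, by Lemmas~\ref{lem:program} and~\ref{lem:ideal}. Running the
procedure on a given key and checking its output takes time polynomial in
$\lambda$. Hence it succeeds with the real key with probability at least $0.6$ on
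all but finitely many inputs. Otherwise the exceptional inputs would give a
family of circuits that distinguishes the two kinds of key. We solve small inputs
directly, and a majority vote over a constant number of runs raises the success
probability to $2/3$.

By Lemma~\ref{lem:program}, the size of $\Pi$ is bounded as in \eqref{eq:size},
$b=\poly(Tm\lambda)$, and $k=O(T)$. So there is a constant $a'\ge1$, independent
of $\eta$, such that the total time is
\[
O\big((\lambda^{a'}N)^{1+\eta}\big),\qquad\text{where }N=T^\theta S+(Tm)^{a'}.
\]
Since $STm\le N^2$, this is $O(N^{(1+2a'\eta)(1+\eta)})$. As $\eta$ is arbitrary,
$\theta$ is attainable for iteration. This proves Theorem~\ref{thm:main}.

\section{Proof of Theorem \ref{thm:parallel}}
A parallel algorithm may do any polynomial amount of work, so encryption no
longer has to be cheaper than $C$. We replace the scheme of (B) by
\[
\Enc(s,p)=\big(C(s),\,p[C(s)]\big),
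\]
with the identity as decryption. This scheme is correct, and its output does not
depend on the other entries of $p$. These are the only properties of (B) used in
Lemma~\ref{lem:ideal}, so that lemma now holds under (A) alone.

Suppose there is a parallel algorithm of depth $O(k^\theta(\Delta\log S)^a)$ with
$0\le\theta<1$. Take the language in the hypothesis. Let $\sigma^*$ be the
infimum of all $\sigma$ for which it has polynomial-size circuits of depth
$O(n^\sigma)$. Then $0<\sigma^*<\infty$. Choose $\sigma>\sigma^*$ with
$\theta\sigma<\sigma^*$, and take such a circuit for inputs of length $n$.

Let a state hold a value for every input and gate of this circuit, so that
$m=\poly(n)$. Let $C$ keep the inputs and update all gates simultaneously. Then
$C$ has constant depth. Let $s_0$ hold the given input and zeros elsewhere. If
$T=O(n^\sigma)$ is a power of four that is at least the depth of the circuit,
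then $s_T$ contains its output.

Run the reduction of Section~\ref{sec:main} with $\lambda=\lceil n^\eta\rceil$.
All labels are drawn at the start, after which all commitments and garbled gates
can be computed independently. So the key is sampled in depth
$\poly(\lambda,\log n)$. The circuits $\Next$ and $\Chk$ have the same depth
bound, and by Lemma~\ref{lem:program} so do $\Pi$ and $\Locate$. The wiring of
$\Pi$ depends only on $n$, and the key only supplies its constants. The whole
reduction, including the optimizer, is therefore a randomized circuit of
polynomial size and depth
\[
T^\theta\poly(\lambda,\log n)=O\big(n^{\theta\sigma+a'\eta}\big),
\]
where $a'$ does not depend on $\eta$.

As before, for large $n$ it is correct on every input with probability at least
$0.6$. The majority of $O(n)$ parallel copies errs with probability less than
$2^{-n}$, so some choice of coins is correct on all inputs. For small $\eta$, the
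resulting circuits have depth exponent less than $\sigma^*$. This contradiction
proves Theorem~\ref{thm:parallel}.

\section{Proof of Theorem \ref{thm:relu}}
It suffices to extend Lemma~\ref{lem:program} in case (L). We build a network,
with the same bounds on size and depth and with one copy of $\Next$, that
computes $f$ on the unit ball whenever the triple is a line. We then pad $\Pi$ to
the size and depth of the network, and both reductions go through unchanged. A
network is continuous and cannot round its input everywhere, so we use shifted
copies of the input, as in \cite{FGHS}.

Write $\clip(z)=\min(1,\max(0,z))$. The operations $\min$, $\max$ and $1-z$
simulate Boolean gates and preserve $[0,1]$. To \emph{round} a number
$z\in[0,M']$ with margin $\rho$, compute
\[
\clip\Big(\frac{z-l}{\rho}\Big)\quad(l=1,\dots,M'),
\qquad\text{and the \emph{confidence}}\quad
\clip\Big(\min_{0\le l\le M'}\frac{\abs{z-l}}{\rho}-1\Big).
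\]
If the confidence is positive, the first $M'$ values are the unary digits of
$\lfloor z\rfloor$. The confidence is $1$ if $z$ is at least $2\rho$ from every
integer.

Let $M$ be a power of two in $[2d/c,4d/c]$. For each $i=0,\dots,d$, round all
coordinates of $M(x+\mathbf 1)+\frac{i}{d+1}\mathbf 1$ with margin
$\frac1{4(d+1)}$, and let $\omega_i$ be the least of the $d$ confidences. Each
coordinate has confidence below $1$ for at most one $i$, so some $\omega_i$
equals $1$. Whenever $\omega_i>0$, the rounded values describe a grid point
within distance $\sqrt d/M\le c/2$ of $x$. A copy of $\Locate$ then returns an
index $J_i$ and the strings $w_1,\dots,w_{J_i}$.

Let $J$ be the last index with $\abs{\inner{x}{v_J}}\ge c$, or $0$ if there is
none. By \eqref{eq:locate}, $J_i\ge J$ whenever $\omega_i>0$. By
Lemma~\ref{lem:chain},
\begin{equation}\label{eq:pieces}
f(x)=\max_{j\le\min(J+1,T)}\big(\inner{x}{v_j}-2cj\big).
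\end{equation}

We now merge the copies. Let
\[
\omega_{ij}=\min\big(\omega_i,\mathbf 1\{j\le J_i\}\big),\qquad
\pi_j=\max_i\omega_{ij}.
\]
A copy with $\omega_i=0$ contributes $0$, whatever its circuit computes. So
$\pi_j$ is nonincreasing in $j$, and $\pi_j=1$ for $j\le J$. If copy $i$ reports
the value $\beta_i$ for a bit of $w_j$, then $\max_i\min(\omega_{ij},\beta_i)$
equals $\pi_j$ times the true bit. Multiplying by $4T$ and clipping therefore
gives $w_1,\dots,w_j$ exactly whenever $\pi_j\ge1/(4T)$.

From these strings the network computes the indicator vector $\zeta$ of the
support of $v_j$, and then the $j$th piece,
\[
\inner{x}{v_j}-2cj=\frac1h\sum_{l=1}^d\max\big(-\zeta_l,\min(\zeta_l,x_l)\big)-2cj.
\]
Give this computed value the confidence $\clip(4T\pi_j-1)$. The value is exact if
this confidence is positive, and the confidence is $1$ if $\pi_j\ge1/(2T)$.

One more value is computed using $\Next$. Let $\tau=\sum_j\pi_j$. Round
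$\tau+\frac14$ with margin $\frac18$, obtaining $J'$ with confidence $\omega'$.
If $\omega'>0$ and $J'\ge1$, then
\[
J'-\tfrac14\le\tau\le J'-1+T\pi_{J'},
\]
so $\pi_{J'}\ge3/(4T)$ and $w_1,\dots,w_{J'}$ are exact. Hence, whenever
$\omega'>0$, one copy of $\Next$ lets the network compute the piece with index
$\min(J'+1,T)$ exactly. Give this value the confidence $\omega'$.

Cap each of these $T+1$ values at $1$, subtract $3(1-\omega)$ from it, where
$\omega$ is its confidence, and output the maximum. A value with positive
confidence is a true piece, so its term is at most $f(x)$. A value with zero
confidence gives a term of at most $-2<f(x)$. So the output is at most $f(x)$.

For equality, we show that every piece in \eqref{eq:pieces} is computed with
confidence $1$. This holds for $j\le J$, since $\pi_j=1$. Suppose $J<T$. If
$\pi_{J+1}\ge1/(2T)$, it holds for piece $J+1$ as well. Otherwise
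$J\le\tau\le J+\frac12$, so $J'=J$ and $\omega'=1$, and the extra value is piece
$J+1$. Thus the output is $f(x)$, which proves Theorem~\ref{thm:relu}.

\end{document}
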